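\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\sP}{\mathsf P}
\newcommand{\e}{\mathbf e}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1.}}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{Signed restoration of hidden regimes in Markov-switching autoregressions: each regime is estimated at its own minimax rate, however rough the others}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a non-linear autoregression in $\R^d$ whose regression function is selected by a hidden Markov chain. The transition matrix, the noise densities and the regression functions are unknown, and the regression functions need only be measurable. We assume an invertible transition matrix, smooth noise, and a non-degeneracy condition which, for a common Gaussian noise, says that no two regression functions are parallel. From the observations we construct signed weights that replace the hidden regime indicators: weighted averages satisfy a Bernstein inequality, as averages over a labelled sample do. Consequently, for every bounded class of functions, a regression function in the class is estimated at the minimax rate of ordinary regression over that class, however irregular the other regimes are. The transition matrix is estimated at the rate $n^{-1/2}$ with no smoothness of any regression function. The weighted Nadaraya--Watson estimator is asymptotically normal, and bandwidths can be chosen locally for each regime. Dependence between the regimes is essential: if they are independent, no polynomial rate is possible, even for a regression function known up to an additive constant.
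\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

A Markov-switching non-linear autoregression (MS-NAR) is a process
\begin{equation}\label{model}
Y_k=r_{X_k}(Y_{k-1})+e_k,
\end{equation}
driven by an unobserved Markov chain $X$ on $\{1,\dots,m\}$ with transition matrix $A$. Switching models have been standard in econometrics since Hamilton \cite{Ham}, and their parametric likelihood theory is developed in \cite{DMR}. Here the $r_i$ are non-parametric, and we ask how much is lost by not observing $X$.

Ferm\'in, R\'ios and Rodr\'iguez \cite{FRR17,FRR26} start from the Nadaraya--Watson estimator built with the indicators $\ind\{X_{k+1}=i\}$. When $X$ is hidden, they restore it by drawing from its conditional law under the current fit, inside a Robbins--Monro recursion. Their paper \cite{FRR26} contains two central limit theorems. In the first, the sample size $n$ grows and $X$ is observed. In the second, $X$ is hidden, $n$ is fixed and the number of iterations grows, so that the theorem describes the Monte Carlo error and not the distance to $r_i$. They report difficulties where the curves intersect, and leave local bandwidth selection as an open problem.

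For independent regimes, kernel methods are studied in \cite{Franke,HLW} and uniform consistency in \cite{AY}. Spline methods for Markov regimes are proposed in \cite{Lang}. These procedures fit all the curves together and need all of them to be regular. Identifiability of dynamic models with a latent Markov state is established under various conditions by Hu and Shum \cite{HS}, Higgins and Jochmans \cite{HJ}, and Balsells-Rodas \textit{et al.} \cite{Bal}.

The closest results on rates concern hidden Markov models (HMMs), where there is no autoregression. De Castro, Gassiat and Lacour \cite{DGL} estimate the emission densities at the rate of the least regular one. Leh\'ericy \cite{Leh} obtains for each density the rate given by its own smoothness, up to logarithmic factors; see \cite{AGN} for a finer study of two states, and \cite{MR} for root-$n$ estimation of the transition matrix. These works use the conditional independence of the observations given the states. In particular, discretizing the observations of an HMM gives a finite HMM with the same transition matrix. This fails in \eqref{model}, where consecutive observations are also linked through the unknown functions.

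\subsection{Contributions}

Posterior probabilities of the regimes depend on all of $r_1,\dots,r_m$, and a function that is only measurable cannot be estimated at any rate. We therefore restore the regimes differently. The indicator of $\{X_{k+1}=i\}$ is replaced by a \emph{signed} weight $\hat W_{i,k}$, an estimated function of $Y_{k-2m},\dots,Y_k$. No regression function is estimated in the construction. We prove the following.
\begin{enumerate}
\item Weighted averages of any function of $(Y_k,Y_{k+1})$ satisfy a Bernstein inequality around their value in regime $i$, with no bias term and no logarithmic loss (Theorem \ref{main}).
\item For \emph{every} bounded class $\F$, a function $r_i\in\F$ is estimated from $n$ unlabelled observations as accurately, up to a constant factor and a term $n^{-1/2}$, as by the best estimator from $cn$ labelled ones. The constants do not depend on $\F$, and the other regression functions need no regularity (Theorem \ref{class}).
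\item The matrix $A$ is estimated at the rate $n^{-1/2}$, in any dimension, when all the $r_j$ are only measurable (Theorem \ref{matrix}).
\item The estimator of \cite{FRR26}, with $\hat W_{i,k}$ in place of the indicators, is asymptotically normal as $n\to\infty$, including at intersection points. Local bandwidth selection attains the optimal adaptive rate in each regime (Theorem \ref{kernel}).
\item With independent regimes, item 2 fails: no polynomial rate is possible, even for a finite-dimensional class (Theorem \ref{lower}).
\end{enumerate}

Two facts make this possible. First, the variable $Y_k$ at which the regression function is evaluated has just received a smooth noise. The right weights are therefore smooth in $Y_k$, however rough the $r_j$ are. Second, a weight isolates one regime exactly when it makes the reweighted process Markovian at the next step. This is a quadratic equation in the weight, and in each of its products a rough factor is paired with a smooth one. It can thus be estimated with negligible bias.

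Several ingredients come from earlier work. Signed weights that isolate a mixture component appear in \cite{BJR}, and for noisy labels in \cite{Nat}. The cross ratios in Lemma \ref{rank} are those of Hu and Shum \cite{HS}. Sample splitting with undersmoothed projections is a familiar semiparametric device \cite{NR}. Theorem \ref{class} is deduced from Theorem \ref{main} by the local entropy method of Le Cam and Birg\'e \cite{Bir}, and bandwidths are selected by Lepski's rule \cite{Lep}. The lower bound uses moment matching with a rapidly oscillating nuisance function, as in \cite{WBCL}, and is related to mean-shift contamination \cite{KG}.

Section \ref{s2} gives the conditions and the equation for the weights. Section \ref{s3} describes the algorithm and states the results. Section \ref{s4} discusses their limits, and Section \ref{s5} contains the proofs.

\section{Preliminary}\label{s2}

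Let $m\ge2$ be known and $Y_k\in\R^d$. Given $X$, the $e_k$ are independent and $e_k$ has density $\Phi_{X_k}$; a common noise density is a special case. Put $q_j(u,y)=\Phi_j(y-r_j(u))$. Then $Z_k=(X_k,Y_k)$ is a Markov chain with kernel
$$P\big((i,u),\{j\}\times dy\big)=a_{ij}\,q_j(u,y)\,dy.$$
The unknown parameter is $\theta=(A,r,\Phi)$, and we observe $Y_{0:n}=(Y_0,\dots,Y_n)$ from the stationary process. Estimation takes place on an arbitrary cube $\C$. After an affine change of variables, $\C=[0,1]^d$. Unless stated otherwise, $L^p$ norms refer to $\C$ or $\C^2$, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{Stability and existence of moments}

Fix positive constants $M,\rho_1,\dots,\rho_m$ and let $s=3d$. Let $\Theta$ be the set of parameters such that, for all $j$:
\begin{enumerate}
\item[\bf E1] $r_j$ is measurable and $|r_j(u)|\le\rho_j|u|+M$.
\item[\bf M1] $\Phi_j$ is centred and $\int \exp(|x|/M)\Phi_j(x)dx\le M$.
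\item[\bf R1] $\Phi_j$ is of class $C^s$, and its partial derivatives of orders $0,\dots,s$ are bounded by $M$.
\end{enumerate}
Fix $\theta^0\in\Theta$, unknown to the statistician, such that:
\begin{enumerate}
\item[\bf E2] $A^0$ is irreducible and aperiodic, and its invariant law $\mu$ satisfies $\sum_j\mu_j\log\rho_j<0$.
\item[\bf E3] The densities $\Phi_j^0$ do not vanish.
\end{enumerate}
Our results hold at $\theta^0$, and uniformly over the set $\Theta_\eta$ of those $\theta\in\Theta$ for which
\begin{equation}\label{dist}
|A-A^0|+\sum_j\int_{\R^d}|\Phi_j-\Phi_j^0|+\sum_j\int_{\R^d}\min\{1,|r_j(u)-r_j^0(u)|\}e^{-|u|}du\le\eta .
\end{equation}
This set contains regression functions that oscillate at arbitrarily small scales. We write $\theta\to\theta^0$ when the left side of \eqref{dist} tends to zero.

Throughout, $\eta>0$ is fixed and small enough, and $n$ is large enough. The positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $\theta^0$, on the constants above and on fixed ingredients of the estimators. They do not depend on $n$ or on $\theta\in\Theta_\eta$.

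The next lemma is a uniform version of the stability result of Yao and Attali \cite{YA}.

\begin{lema}\label{stab}
There are $\varsigma\in(0,1]$ and $\zeta<1$ with the following property. Let $V(i,y)=1+|y|^\varsigma$ and $\|\varphi\|_V=\sup|\varphi|/V$. For $\theta\in\Theta_\eta$, the kernel $P$ has a unique invariant law $\pi$, and
$$\pi V\le C,\qquad PV^2\le CV^2,\qquad \|P^k\varphi-\pi\varphi\|_V\le C\zeta^k\|\varphi\|_V .$$
Moreover $c\le q_j\le M$ on $\C^2$, and $\Phi_j\ge c$ on the unit ball.
\end{lema}

\subsection{Probability densities and weights}

Let $L=2m$, $Y_k^-=Y_{k-L:k-1}$ and $Y_k^+=Y_{k+1:k+L}$. Let $H$ be the $L^2$ space of the standard Gaussian measure on $\R^{dL}$. For $x\in\R^{dL}$ put $\chi(x)=\ind\{x\le\cdot\}\in H$, where the inequality is coordinatewise. Then $\|\chi(x)\|_H\le1$, and a finite signed measure is determined by its integral of $\chi$. Define the $H$-valued functions
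\begin{equation}\label{Flambda}
F_j(u)=\sum_la_{lj}\,\E\big[\chi(Y_0^-)\ind\{X_0=l\}q_l(Y_{-1},u)\big],\qquad
\lambda_j(y)=\E\big[\chi(Y_0^+)\mid Z_0=(j,y)\big].
\end{equation}
Thus $F_j(u)du=\E[\chi(Y_0^-);\,X_1=j,\,Y_0\in du]$. By R1, $F_j$ has bounded derivatives up to order $s$. The function $\lambda_j$ is in general only measurable.

A \emph{weight} is a bounded measurable map $w:\C\to H$. Its value at time $k$, and its \emph{profile} $p^w:\C\to\R^m$, are
$$W_k(w)=\langle w(Y_k),\chi(Y_k^-)\rangle\ind\{Y_k\in\C\},\qquad p^w_j(u)=\langle w(u),F_j(u)\rangle .$$
Past and future are independent given $(Y_0,X_1)$. Hence, for an integrable function $\phi$ of $(Y_0,Y_1,\dots)$,
\begin{equation}\label{key}
\E[W_0(w)\phi]=\sum_j\int_\C p_j^w(u)\,\E[\phi\mid Y_0=u,X_1=j]\,du .
\end{equation}
We look for a weight whose profile is the constant $\e_i$, the $i$-th coordinate vector. Such a weight selects regime $i$ and makes $Y_0$ uniform on $\C$.

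\begin{lema}\label{cont}
As $\theta\to\theta^0$, we have $q_j\to q_j^0$ and $\lambda_j\to\lambda_j^0$ in $L^2$, and $F_j\to F_j^0$ uniformly on $\C$.
\end{lema}

\subsection{Mixing}

By Lemma \ref{stab}, the absolute regularity coefficients of $Z$ are at most $C\zeta^k$. We also need two inequalities for averages.

\begin{lema}\label{conc}
Let $\psi_k=\psi(Z_{k+1},\dots,Z_{k+3L})$, and let $\bar\psi$ be the average of $\psi_k-\E\psi_k$ over at least $n/4$ consecutive indices. Write $\E_z=\E[\,\cdot\mid Z_0=z]$.
\begin{itemize}
\item[i)] If $\psi$ takes values in a separable Hilbert space and $\sup_z\E_z\|\psi_0\|^2\le\sigma^2$, then $\E\|\bar\psi\|^2\le C\sigma^2/n$.
\item[ii)] If $\psi$ is real and $\sup_z\E_z[\psi_0^2e^{|\psi_0|/b}]\le\sigma^2$, then for $1\le x\le n$,
$$\PP\big(|\bar\psi|>C(\sigma\sqrt{x/n}+bx/n)\big)\le2e^{-x}.$$
\end{itemize}
\end{lema}

\subsection{Identifiability}

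From now on, except in Theorem \ref{lower}, we assume:
\begin{enumerate}
\item[\bf I1] $A^0$ is invertible.
\item[\bf I2] For $i\ne j$, the ratio $q_i^0(u,y)/q_j^0(u,y)$ is not almost everywhere equal on $\C^2$ to a function of $u$ times a function of $y$.
\end{enumerate}

\begin{rem}
For Gaussian noises with covariances $\Sigma_j$, condition I2 says that $\Sigma_i^{-1}r_i^0-\Sigma_j^{-1}r_j^0$ is not a.e.\ constant on $\C$. The model simulated in \cite{FRR26} satisfies all our conditions.

Intersections help. For any common noise density, two distinct continuous regression functions that meet at a point $u_0$ satisfy I2 on all large enough cubes. Otherwise the ratio would be a product on $\R^{2d}$. As it equals $1$ at $u=u_0$, it would not depend on $y$. Two proportional densities are equal, so the two functions would coincide.
\end{rem}

\begin{lema}\label{rank}
For every $u\in\C$, both $(F_j^0(u))_{j\le m}$ and $(\lambda_j^0(u))_{j\le m}$ are linearly independent in $H$.
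\end{lema}

By Lemmas \ref{cont} and \ref{rank}, the Gram matrix $\Gamma(u)$ of the $F_j(u)$ has a uniformly bounded inverse for $u\in\C$ and $\theta\in\Theta_\eta$. Hence
\begin{equation}\label{wstar}
w_i^*(u)=\sum_j(\Gamma(u)^{-1})_{ij}F_j(u)
\end{equation}
has profile $\e_i$, and its derivatives up to order $s$ are bounded by $C$.

It remains to recognize such a weight from the law of $Y$. For $p\in L^2(\C;\R^m)$ and $(u,y)\in\C^2$, put
$$f_p(u,y)=\sum_jp_j(u)q_j(u,y),\qquad g_p(u,y)=\sum_jp_j(u)q_j(u,y)\lambda_j(y),\qquad t_p(u)=\sum_jp_j(u).$$
When $p=p^w$ we write $f_w,g_w,t_w$. By \eqref{key}, these depend only on $w$ and the law of $Y$. Indeed, $t_w$ and $f_w$ are the densities of $Y_0$ and $(Y_0,Y_1)$ under the weight $W_0(w)$, and $g_w$ is the density of $(Y_0,Y_1)$ under $W_0(w)\chi(Y_1^+)$.

A bar over a function of $(u,y)$ denotes its integral in $u\in\C$. Define
$$[f,g](u,y)=\bar f(y)g(u,y)-f(u,y)\bar g(y),\qquad R(p,p')=[f_p,g_{p'}],\qquad\Psi(p)=\big(R(p,p),\,t_p-1\big).$$
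The map $R$ is bilinear and $\|R(p,p')\|\le C\|p\|\|p'\|$. Explicitly,
\begin{equation}\label{R}
R(p,p)(u,y)=\sum_{j,l}p_j(u)\,q_j(u,y)\,\overline{p_lq_l}(y)\,\big(\lambda_j(y)-\lambda_l(y)\big).
\end{equation}
The equation $R(p,p)=0$ says that $g_p/f_p$ does not depend on $u$. In other words, after reweighting, $Y_0$ tells nothing about $Y_1^+$ once $Y_1$ is known.

\begin{prop}\label{ident}
Let $\theta=\theta^0$ and $\bar f_p>0$ a.e. Then $\Psi(p)=0$ if and only if $p=\e_i$ a.e.\ for some $i$.
\end{prop}

Around a solution we have $\Psi(\e_i+\delta)=J_i\delta+(R(\delta,\delta),0)$, where
\begin{equation}\label{J}
J_i\delta=\Big(\sum_{j\ne i}\big\{\delta_j(u)q_j(u,y)\bar q_i(y)-q_i(u,y)\overline{\delta_jq_j}(y)\big\}(\lambda_j-\lambda_i)(y),\ \ t_\delta\Big).
\end{equation}

\section{Main results}\label{s3}

\subsection{Construction of the estimators}

Divide $\C$ into $N=\lceil n^{2/(11d)}\rceil^d$ equal cubic cells, and set
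$$\tau=\frac{N\log n}{\sqrt n},\qquad\tau'=\frac{\tau}{\sqrt{\log n}},\qquad\omega=\sqrt N\tau^2+N^{-3}.$$
Then $N\tau\to0$ and $\omega=O(n^{-6/11}\log^2n)=o(n^{-1/2})$.

Let $S_\ell$ be the space of functions that are polynomials of degree at most $\ell$ on each cell and vanish outside $\C$. Let $S_\ell(H)$ be its $H$-valued analogue, and $\Pi_\ell$ the orthogonal projection on it, with kernel $\Pi_\ell(u,u')$. We use the following standard facts. The projection $\Pi_\ell$ is bounded on $L^\infty$ uniformly in $N$. Also
\begin{equation}\label{inv}
\|v\|_\infty\le C\sqrt N\|v\|\quad(v\in S_\ell),\qquad\|\Pi_\ell v\|\le C\sqrt N\|v\|_1 .
\end{equation}
A function with bounded derivatives up to order $s$ is uniformly within $CN^{-s/d}=CN^{-3}$ of $S_s$. Applied to $F_j$, this last fact shows that
\begin{equation}\label{approx}
w\in S_\ell(H)\quad\Longrightarrow\quad\|p^w-\Pi_{\ell+s}p^w\|_\infty\le CN^{-3}\|w\|_\infty .
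\end{equation}
Write $S=S_{2s}$ and $\Pi=\Pi_{2s}$. On functions of $(u,y)$, $\Pi$ acts in both variables, while $\sP$ acts as $\Pi$ in $u$ and as $\Pi_0$ in $y$. On functions of $u$ alone $\sP=\Pi$, and on pairs such as $\Psi(p)$ it acts on each component.

Choose three intervals of indices $I_1,I_2,I_3$, each of length $n_1\ge n/4$, at distance at least $\sqrt n$ from one another and from $0$ and $n$. On a given interval $I$, define
\begin{align*}
\hat f_w(u,y)&=\frac1{n_1}\sum_{k\in I}W_k(w)\Pi(u,Y_k)\Pi(y,Y_{k+1}),\qquad
\hat t_w(u)=\frac1{n_1}\sum_{k\in I}W_k(w)\Pi(u,Y_k),\\
\hat g_w(u,y)&=\frac1{n_1}\sum_{k\in I}W_k(w)\Pi(u,Y_k)\Pi(y,Y_{k+1})\chi(Y_{k+1}^+),\qquad
\hat\Psi(w)=\big(\sP[\hat f_w,\hat g_w],\,\hat t_w-1\big).
\end{align*}
The map $\hat\Psi$ is quadratic, and we denote its derivative by $D\hat\Psi$. Let $\mathcal W_B$ be the convex set of $w\in S_s(H)$ whose mean square on each cell is at most $B^2$. Its elements satisfy $\|w\|_\infty\le CB$. Fix a sequence $(w^{(l)})_{l\ge1}$ that is dense in the continuous maps from $\C$ to $H$.

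The algorithm is as follows.
\begin{description}
\item[Step 0] (on $I_1$). For $B=1,2,\dots,n$, take as starting points those $\Pi_0w^{(l)}$, $l\le B$, that lie in $\mathcal W_B$. From each of them, apply $\lceil\log n\rceil$ times the update
\begin{equation}\label{GN}
w\longmapsto\operatorname*{argmin}_{w'\in\mathcal W_B}\big\|\hat\Psi(w)+D\hat\Psi(w)(w'-w)\big\| .
\end{equation}
Accept an output $w$ if $\|\hat\Psi(w)\|\le\tau$ and $\int_\C\hat f_w(u,y)du\ge1/B$ for all $y\in\C$. Stop at the first $B$ that yields $m$ accepted outputs $\tilde w_1,\dots,\tilde w_m$ with $\|\hat f_{\tilde w_i}-\hat f_{\tilde w_j}\|\ge1/B$ for $i\ne j$. If there is no such $B$, take zero weights.

\item[Step R] (on $I_2$). For $\delta\in S^m$ write $\delta\tilde w=\sum_j\delta_j\tilde w_j$. Set
$$\hat\delta^i=\operatorname*{argmin}_{\delta\in S^m}\big\|\hat\Psi(\tilde w_i)-D\hat\Psi(\tilde w_i)(\delta\tilde w)\big\|,\qquad\hat w_i=\tilde w_i-\hat\delta^i\tilde w .$$
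The restored indicators are $\hat W_{i,k}=W_k(\hat w_i)$.

\item[Step E] (on $I_3$). For a function $\phi$ on $\C\times\R^d$, put
$$\hat Q_i\phi=\frac1{n_1}\sum_{k\in I_3}\hat W_{i,k}\,\phi(Y_k,Y_{k+1}).$$
\end{description}
Among several minimizers we take the one of least norm. In \eqref{GN} the values of $w'$ can be restricted to the span of the $\chi(Y_k^-)$, $k\in I_1$. The algorithm thus solves $O(n^2\log n)$ convex least-squares problems of dimension polynomial in $n$. It uses none of $\theta^0$, $M$, $\rho_j$.

\subsection{Restoration of the regimes}

The target of $\hat Q_i$ is
$$Q_i\phi=\int_\C\int_{\R^d}\phi(u,y)q_i(u,y)\,dy\,du .$$
Thus $Q_i$ is the law of $(U,r_i(U)+e)$, with $U$ uniform on $\C$ and an independent $e$ of density $\Phi_i$.

\begin{teor}\label{main}
Assume that $\theta^0\in\Theta$ satisfies E2, E3, I1 and I2. There are $\eta>0$, $C$ and $n_0$ such that, for $n\ge n_0$ and $\theta\in\Theta_\eta$, there exist an event $\Omega_n$ with $\PP(\Omega_n)\ge1-C/\log n$ and a random relabelling of $\hat w_1,\dots,\hat w_m$ with the following property. For every $i$, every measurable $\phi$, all $\sigma,b>0$ such that $\max_jQ_j(\phi^2e^{|\phi|/b})\le\sigma^2$, and all $1\le x\le n$,
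$$\PP\Big(\Omega_n\cap\Big\{|\hat Q_i\phi-Q_i\phi|>C\Big(\sigma\sqrt{\frac xn}+\frac{bx}n\Big)\Big\}\Big)\le8e^{-x}.$$
\end{teor}

Neither $\Omega_n$ nor the relabelling depends on $\phi$, so union bounds over exponentially many functions are allowed. The same relabelling is used in all the statements below.

The proof, given in Section \ref{s5}, rests on four lemmas. The first says that the projected equation is well posed, uniformly in the mesh and in $\theta$.

\begin{lema}\label{well}
\begin{itemize}
\item[i)] $\|\sP J_i\delta\|\ge c\|\delta\|$ for all $i$ and all $\delta\in S^m$.
\item[ii)] For every $B$ there is $\eta_B>0$ with the following property. If $\theta\in\Theta_{\eta_B}$, $N\ge1/\eta_B$, and $p\in S^m$ satisfies $\|p\|\le B$, $\bar f_p\ge1/B$ and $\|\sP\Psi(p)\|\le\eta_B$, then $\min_i\|p-\e_i\|\le C\|\sP\Psi(p)\|$.
\end{itemize}
\end{lema}

The second says that the equation is estimated with negligible bias, although $g_w$ is rough in both variables. Put $\epsilon_w^f=\hat f_w-\Pi f_w$, and define $\epsilon_w^g$ and $\epsilon_w^t$ in the same way.

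\begin{lema}\label{emp}
On each interval, outside an event of probability $C/\log n$, the following holds for all $w,w'\in S_{3s}(H)$ with $\|w\|_\infty,\|w'\|_\infty\le1$. The errors $\epsilon_w^f,\epsilon_w^g,\epsilon_w^t$ have norm at most $\tau'$, and in $L^2$,
\begin{equation}\label{exp}
\sP[\hat f_w,\hat g_{w'}]=\sP R(p^w,p^{w'})+\sP[\epsilon_w^f,\Pi g_{w'}]+\sP[\Pi f_w,\epsilon_{w'}^g]+O(\omega)=\sP R(p^w,p^{w'})+O(\tau').
\end{equation}
\end{lema}

Let $\Omega^1$ and $\Omega^2$ be the events on which Lemma \ref{emp} holds for $I_1$ and $I_2$, and let $\Omega'=\Omega^1\cap\Omega^2$.

\begin{lema}\label{pilot}
On $\Omega^1$, after a relabelling determined by $\theta$ and the data of Step 0, $\|\tilde w_i\|_\infty\le C$ and $\|p^{\tilde w_i}-\e_i\|\le C\tau$ for all $i$.
\end{lema}

Call \emph{block} $l$ the family of the $Z_k$ with $k$ within $3L$ of $I_l$. Let $\PP'$ be the law under which the three blocks are independent, with their true marginal laws. It is within $C\zeta^{\sqrt n}$ of their true joint law in total variation. The last lemma shows that after Step R every linear functional of the error is of order $n^{-1/2}$.

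\begin{lema}\label{step}
Let $\hat\Delta^i=p^{\hat w_i}-\e_i$. On $\Omega'$ we have $\|\hat w_i\|_\infty\le C$, $\|\hat\Delta^i\|\le C\tau$ and $\|\hat\Delta^i\|_\infty\le C\sqrt N\tau$. For every deterministic $v\in L^2(\C;\R^m)$ and every $x\ge1$,
$$\PP'\Big(\Omega'\cap\Big\{|\langle\hat\Delta^i,v\rangle|>C\min\big(\|v\|,\sqrt N\|v\|_1\big)\sqrt{x/n}\Big\}\Big)\le2e^{-x}.$$
\end{lema}

\subsection{Minimax rates: regression functions and transition matrix}

Let $\F$ be any non-empty class of measurable maps $\C\to\R^d$, all bounded by a constant $M'$. Our benchmark is ordinary regression, in which one observes $\nu$ independent copies of $(U,v(U)+G)$, with $U$ uniform on $\C$, $G$ an independent standard Gaussian vector and $v\in\F$. Let $\varepsilon_\nu(\F)$ be the minimax radius of this problem. It is the infimum of the $\varepsilon$ for which some estimator satisfies $\PP_v(\|\hat v-v\|\le\varepsilon)\ge1/2$ for all $v\in\F$.

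Let $\mathcal N$ be a maximal subset of $\F$ with mutual distances larger than $2(\varepsilon_n(\F)+n^{-1/2})$. The proof shows that it is finite. Define
$$\hat r_i^{\F}=\operatorname*{argmin}_{v\in\mathcal N}\sum_{k\in I_3}\hat W_{i,k}\,|Y_{k+1}-v(Y_k)|^2 .$$

\begin{teor}\label{class}
Under the conditions of Theorem \ref{main}, there are constants $c,C$, depending on $\F$ only through $M'$, such that for all $\theta\in\Theta_\eta$, all $i$ and all $x\ge1$,
$$\PP\Big(\Omega_n\cap\Big\{\|\hat r_i^\F-r_i\|>C\Big(\inf_{v\in\F}\|v-r_i\|+\varepsilon_{\lceil cn\rceil}(\F)+\sqrt{\frac xn}\Big)\Big\}\Big)\le Ce^{-x}.$$
\end{teor}

For instance, a $\beta$-H\"older regression function is estimated at the rate $n^{-\beta/(2\beta+d)}$ for every $\beta>0$, a monotone one ($d=1$) at the rate $n^{-1/3}$, and a linear one at the rate $n^{-1/2}$. In each case the other regression functions may be nowhere continuous.

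To estimate $A$, let $\gamma_j(y)=\E[\chi(Y_0^+)\mid Y_0=y,X_1=j]$, so that $\lambda_i=\sum_ja_{ij}\gamma_j$. We estimate $\gamma_i$, $\bar q_i$ and $\bar q_i\lambda_i$ by the averages $\hat\gamma_i(y)$, $\hat\nu_i(y)$ and $\hat T_i(y)$, over $k\in I_3$, of
$$\hat W_{i,k}\Pi(y,Y_k)\chi(Y_k^+),\qquad\hat W_{i,k}\Pi(y,Y_{k+1}),\qquad\hat W_{i,k}\Pi(y,Y_{k+1})\chi(Y_{k+1}^+).$$
The $i$-th row of $\hat A$ minimizes $\|\Pi_0(\hat T_i-\hat\nu_i\sum_ja_j\hat\gamma_j)\|$ over $a\in\R^m$.

\begin{teor}\label{matrix}
Under the conditions of Theorem \ref{main},
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta_\eta}\PP\big(\sqrt n\,|\hat A-A|>x\big)=0 .$$
\end{teor}

\subsection{Asymptotic normality and local bandwidths}

In this subsection, the response $Y_{k+1}$ and the functions $r_j$ stand for one fixed coordinate. Let $y$ be an interior point of $\C$, and let $K$ be a bounded kernel with compact support and $\int K=1$. We only use bandwidths $h\le1$ so small that $K((y-\cdot)/h)$ vanishes outside $\C$. Put
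$$K_k=K\Big(\frac{y-Y_k}h\Big),\qquad r_{i,h}(y)=\int K(z)r_i(y-hz)dz .$$
With sums over $I_3$, the Nadaraya--Watson estimator and its estimated variance are
$$\hat r_{i,h}(y)=\frac{\sum\hat W_{i,k}K_kY_{k+1}}{\sum\hat W_{i,k}K_k},\qquad
\hat s^2=\frac{\sum\hat W_{i,k}^2K_k^2(Y_{k+1}-\hat r_{i,h}(y))^2}{(\sum\hat W_{i,k}K_k)^2}.$$
As the reweighted design is uniform, we can also use $\tilde r_{i,h}(y)=(n_1h^d)^{-1}\sum\hat W_{i,k}K_kY_{k+1}$. Let $\mathcal H$ be the set of dyadic bandwidths with $nh^d\ge\log n$, and let $\ell(h)=\varkappa\sqrt{\log n/(nh^d)}$. Let $\hat h$ be the largest $h\in\mathcal H$ such that $|\tilde r_{i,h}(y)-\tilde r_{i,h'}(y)|\le4\ell(h')$ for all $h'\le h$ in $\mathcal H$.

\begin{teor}\label{kernel}
Assume the conditions of Theorem \ref{main} and let $\theta\in\Theta_\eta$.
\begin{itemize}
\item[i)] If $nh^d\to\infty$ and $n^{2/11}h^d\to0$, then $\PP(c\le nh^d\hat s^2\le C)\to1$ and
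$$\frac{\hat r_{i,h}(y)-r_{i,h}(y)}{\hat s}\to\mathcal N(0,1)\quad\text{in law}.$$
\item[ii)] Let $\varkappa\ge C$. With probability at least $1-C/\log n$, we have $|\tilde r_{i,\hat h}(y)-r_i(y)|\le6\ell(h)$ for every $h\in\mathcal H$ such that $\sup_{h'\le h}|r_{i,h'}(y)-r_i(y)|\le\ell(h)$.
\end{itemize}
\end{teor}

\begin{rem}
The bias involves only $r_i$, and only near $y$. If $r_i$ is $C^2$ near $y$, $K$ is symmetric, $nh^d\to\infty$ and $nh^{d+4}\to0$, then i) holds with $r_i(y)$ in place of $r_{i,h}(y)$. This gives confidence intervals for $r_i(y)$, whether or not other curves meet $r_i$ at $y$. If $r_i$ is $\beta$-H\"older near $y$ and $K$ has vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$, then ii) gives the rate $(\log n/n)^{\beta/(2\beta+d)}$. This is the optimal adaptive rate at a point even without switching \cite{Lep}.
\end{rem}

\subsection{Independent regimes}

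The weights extract information on $X_{k+1}$ from the past. When the past carries none, the conclusion of Theorem \ref{class} fails for all estimators, whether or not I2 holds.

\begin{teor}\label{lower}
Let $\theta^0\in\Theta$ satisfy E2, with $a_{ij}^0=\mu_j$, standard Gaussian noise, and $|r_1^0|\le M-1$ on $\C$. Let $\Theta'_\eta$ be the set of $\theta\in\Theta_\eta$ such that $A=A^0$, $\Phi=\Phi^0$, and $r_1-r_1^0$ is constant on $\C$. For all $\eta,\alpha>0$,
$$\inf_{\hat r_1,\dots,\hat r_m}\ \sup_{\theta\in\Theta_\eta'}\PP\Big(\min_j\|\hat r_j-r_1\|\ge n^{-\alpha}\Big)\to1,$$
where the infimum is over all estimators based on $Y_{0:n}$.
\end{teor}

Under I1 and I2, Theorem \ref{class} gives the rate $n^{-1/2}$ for the same problem.

\section{Discussion, limitations and perspectives}\label{s4}

\paragraph{Constants.} The results concern rates. The constants and the sample size $n_0$ come in part from compactness arguments, and we have not quantified their dependence on $m$ or on the distance from independence. No efficiency is claimed for the variance in Theorem \ref{kernel}. As in \cite{Leh}, the constant $\varkappa$ has to be calibrated; any slowly diverging sequence is admissible. We have not studied the algorithm numerically.

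\paragraph{Assumptions.} We do not claim that $3d$ derivatives of the noise density are necessary, nor that I2 is. In particular I2 excludes ordinary HMMs, to which the methods of \cite{DGL,Leh} apply. The number of regimes is assumed known.

\paragraph{Higher orders.} The proofs use the smoothness in $Y_k$ of the joint law of $Y_k$ and its past. With several lags, the law of the vector of regressors inherits the roughness of the $r_j$, and our argument does not apply.

\section{The proofs}\label{s5}

We often use that, given $(Z_l)_{l<k}$, the variables $Y_k$ and $(Y_k,Y_{k+1})$ have densities bounded by $M$ and $M^2$.

\medskip
\pf{Lemma \ref{stab}}
By R1, closeness of $\Phi_j$ to $\Phi_j^0$ in $L^1$ implies uniform closeness. So, by E3, $\Phi_j\ge c$ on any given compact set once $\eta$ is small. With E1 this gives the last two assertions.

The Perron root of $(a_{ij}^0\rho_j^\varsigma)_{ij}$ equals $1$ at $\varsigma=0$, and its derivative there is $\sum_j\mu_j\log\rho_j<0$. Choose $\varsigma\in(0,1]$ for which the root is less than $1$, and let $(v_i)$ be a positive right eigenvector. Put $V_0(i,y)=v_i|y|^\varsigma$. By E1, M1 and the subadditivity of $|\cdot|^\varsigma$, we have $PV_0\le\gamma V_0+C$ on $\Theta_\eta$, with a fixed $\gamma<1$. Choose $k_0$ such that $(A^0)^{k_0}$ has positive entries. On any given sublevel set of $V_0$, for small $\eta$, the law $P^{k_0}(z,\cdot)$ dominates a fixed multiple of the uniform law on $\{1\}\times\C$.

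We apply Harris' theorem in the form of \cite[Theorems 1.2 and 1.3]{HM}. It states the following. Suppose a kernel $P'$ satisfies $P'V_0\le\gamma'V_0+K'$ with $\gamma'<1$, and dominates a fixed non-zero measure on $\{V_0\le K''\}$ for some $K''>2K'/(1-\gamma')$. Then it has a unique invariant law, and its iterates converge geometrically in the norm $\|\cdot\|_{1+V_0}$, with constants depending only on these data. Taking $P'=P^{k_0}$ gives the geometric bound, since $1+V_0$ and $V$ are comparable. The drift inequality gives $\pi V\le C$. Finally, $V(Z_1)\le CV(Z_0)(1+|e_1|)$ gives $PV^2\le CV^2$. \cqd

\pf{Lemma \ref{cont}}
It is enough to consider sequences along which $r_j\to r_j^0$ a.e. For a.e.\ $u$ we then have $q_j(u,\cdot)\to q_j^0(u,\cdot)$ pointwise. By Scheff\'e's lemma, for a.e.\ $u$, the law of any finite number of steps started at $(j,u)$ converges in total variation. Dominated convergence gives the claims on $q_j$ and $\lambda_j$. By the uniform bound of Lemma \ref{stab}, the stationary finite-dimensional laws also converge in total variation. Hence $F_j\to F_j^0$ in $L^1$, and uniformly because the $F_j$ are equicontinuous. \cqd

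\pf{Lemma \ref{conc}}
i) Let $\varphi(z)=\E_z\psi_0$, so that $\|\varphi(z)\|\le\sigma$. Lemma \ref{stab}, applied to the scalar products of $\varphi$ with unit vectors, gives $\|P^k\varphi(z)-\pi\varphi\|\le C\zeta^k\sigma V(z)$. For $k\ge3L$ it follows that
$$|\E\langle\psi_0,\psi_k-\E\psi_k\rangle|\le C\zeta^k\sigma\,\E[\|\psi_0\|V(Z_{3L})]\le C\zeta^k\sigma^2 .$$
The last step uses the Cauchy--Schwarz inequality given $Z_0$, then $PV^2\le CV^2$ and $\pi V\le C$. The remaining covariances are at most $\sigma^2$, and summing proves i).

ii) Fix $l\ge3L$ such that $\|P^l\varphi-\pi\varphi\|_V\le\|\varphi\|_V/4$ for all $\varphi$. Let $|t|\le c/(b+\sigma)$ with $c\le1/2$, and put $\xi=e^{t\psi_0}-1$. Then $\E_z\xi^2\le t^2\sigma^2$ and $\E\xi\le t\E\psi_0+t^2\sigma^2$. Define $\Xi\varphi(z)=\E_z[\xi\varphi(Z_l)]$. By the Cauchy--Schwarz inequality, $|\pi\Xi\varphi|$ and $\|\Xi\varphi-\pi\Xi\varphi\|_V$ are at most $\epsilon\|\varphi\|_V$, where $\epsilon=C|t|\sigma$. We take $c$ so small that $\epsilon\le1/4$.

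Let $\varphi_k=(P^l+\Xi)^k1$, $\alpha_k=\pi\varphi_k$ and $\beta_k=\|\varphi_k-\alpha_k\|_V$. By the Markov property $\alpha_k=\E\exp(t\sum_{j<k}\psi_{jl})$. We have
$$\alpha_{k+1}\le(1+\E\xi)\alpha_k+\epsilon\beta_k,\qquad\beta_{k+1}\le\beta_k/4+\epsilon(\alpha_k+\beta_k).$$
Since $1/2+\epsilon\le1-\epsilon\le1+\E\xi$, these inequalities give
$$\alpha_{k+1}+4\epsilon\beta_{k+1}\le(1+\E\xi+4\epsilon^2)(\alpha_k+4\epsilon\beta_k).$$
As $\alpha_0=1$ and $\beta_0=0$, we obtain $\alpha_k\le\exp\{k(t\E\psi_0+Ct^2\sigma^2)\}$. H\"older's inequality over the $l$ residue classes extends this bound to sums over consecutive indices, with other values of $c$ and $C$. Chernoff's method gives the deviation $C\{\sigma\sqrt{x/n}+(b+\sigma)x/n\}$, and $x/n\le\sqrt{x/n}$. \cqd

\pf{Lemma \ref{rank}}
We omit the superscript $0$ and treat both families together. Consider row vectors
$$\alpha_l(y_0,\dots,y_l)=\alpha_0(y_0)D(y_0,y_1)\tilde A\cdots D(y_{l-1},y_l)\tilde A .$$
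For the past, take $\tilde A=A$ and $D(u,y)=\mathrm{diag}(q_j(u,y))$, and let $\alpha_0(y)_j$ be the density of $(X_1=j,Y_0=y)$. Then the $j$-th entry of $\alpha_L$ is the density of $(Y_{0:L},X_{L+1}=j)$. For the future, take $\tilde A=A^\top$, $D(u,y)=\mathrm{diag}(q_j(y,u))$ and $\alpha_0=(1,\dots,1)$. Then the $j$-th entry of $\alpha_L$ is the density of $Y_{1:L}$ at $(y_{L-1},\dots,y_0)$ given $Z_0=(j,y_L)$. In both cases all entries of $\alpha_l$ are positive. Put
$$\mathcal K_l(y)=\{z\in\R^m:\ \alpha_l(\cdot,y)z=0\text{ a.e.\ on }\C^l\}.$$
Since $\chi$ determines signed measures, it suffices to prove that $\mathcal K_L(y)=\{0\}$ for all $y\in\C$.

By Fubini's theorem, for every $y$,
\begin{equation}\label{incl}
D(u,y)\tilde A\,\mathcal K_{l+1}(y)\subset\mathcal K_l(u)\quad\text{for a.e. }u\in\C .
\end{equation}
By I1 the matrices are invertible, so $\dim\mathcal K_{l+1}(y)\le\operatorname{ess\,inf}\dim\mathcal K_l$ for every $y$. Let $d_l=\operatorname{ess\,sup}\dim\mathcal K_l$. This sequence is non-increasing and $d_0=m-1$.

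Suppose that $d_{l+2}=d_l>0$. Then $\mathcal K_l$ and $\mathcal K_{l+1}$ both have dimension $d_l$ a.e., so \eqref{incl} is an equality for a.e.\ $(u,y)$. Using it four times, we see that for a.e.\ $(u,y,u',y')$ the space $\mathcal K_l(u)$ is invariant under
$$D(u,y)D(u',y)^{-1}D(u',y')D(u,y')^{-1}.$$
Fix $(u,y)$ such that this holds for a.e.\ $(u',y')$ and $\mathcal K_l(u)\ne\{0\}$. By I2, for each $i\ne j$, the $i$-th and $j$-th diagonal entries of this matrix differ on a set of $(u',y')$ of positive measure. The diagonal matrices that preserve $\mathcal K_l(u)$ thus form a unital algebra that separates the indices, hence the whole diagonal algebra. So $\mathcal K_l(u)$ contains a coordinate vector, which contradicts the positivity of $\alpha_l$.

Therefore $d_{2m-2}=0$, and $\mathcal K_l(y)=\{0\}$ for every $y$ when $l\ge2m-1$. \cqd

\pf{Proposition \ref{ident}}
By \eqref{R}, $\Psi(\e_i)=0$. Conversely, let $\Psi(p)=0$ and put $\nu_j=\overline{p_jq_j}$. By Lemma \ref{rank}, the coefficient of each $\lambda_j(y)$ in $R(p,p)$ vanishes:
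$$p_j(u)q_j(u,y)\bar f_p(y)=f_p(u,y)\nu_j(y)\quad\text{a.e.}$$
Call $j$ active if $p_j$ is not a.e.\ zero. For an active $j$, taking $u$ in $\{p_j\ne0\}$ shows that $\nu_j\ne0$ a.e. Hence $p_j(u)q_j(u,y)/\nu_j(y)$ is the same function for all active $j$. In particular the sets $\{p_j\ne0\}$, for $j$ active, coincide, and they have full measure because $t_p=1$. Two active indices would then contradict I2. So exactly one index $i$ is active, and $p=\e_i$. \cqd

\pf{Lemma \ref{well}}
We begin with a remark on weak convergence. Let $\theta^k\to\theta^0$ and $N_k\to\infty$, and let $p^k\to p$ weakly in $L^2$. All operators applied to $p^k$ are taken at $\theta^k$ and $N_k$. The functions $\overline{p_j^kq_j^k}$ are uniformly bounded. They converge in $L^2$ to $\overline{p_jq_j^0}$, by Lemma \ref{cont} and the compactness of the integral operator with kernel $q_j^0$. Multiplication by uniformly bounded functions that converge in measure preserves weak convergence, and $\sP$ tends strongly to the identity. By \eqref{R} and \eqref{J},
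\begin{equation}\label{weak}
\sP\Psi(p^k)\to\Psi^0(p)\quad\text{and}\quad\sP J_ip^k\to J_i^0p\quad\text{weakly}.
\end{equation}

i) If the claim fails, there are such sequences $\theta^k,N_k$ and $\delta^k\in S^m$ with $\|\delta^k\|=1$ and $\|\sP J_i\delta^k\|\to0$. We may assume that $\delta^k\to\delta$ weakly, and then $J_i^0\delta=0$. By Lemma \ref{rank}, for $j\ne i$,
$$\delta_j(u)q_j^0(u,y)\bar q_i^0(y)=q_i^0(u,y)\overline{\delta_jq_j^0}(y)\quad\text{a.e.}$$
If $\delta_j$ were not a.e.\ zero, the last factor would be non-zero a.e.\ and $q_i^0/q_j^0$ would be a product, contrary to I2. Since also $t_\delta=0$, we get $\delta=0$. Consequently $\overline{\delta_j^kq_j^k}\to0$ in $L^2$.

It remains to exclude oscillation and concentration of $\delta^k$. By Lemma \ref{rank}, there are a set $E\subset\C$ of positive measure and bounded measurable maps $\lambda_l^*:\C\to H$ with $\langle\lambda_j^0(y),\lambda_l^*(y)\rangle=\ind\{j=l\}\ind_E(y)$. Indeed, it suffices to restrict the dual family to a set where it is bounded. The functions $\sum_{l\ne i}\delta_l^k(u)(\Pi_0\lambda_l^*)(y)$ lie in the range of $\sP$ and are bounded in $L^2$. Taking their scalar product with the first component of $J_i\delta^k$, we obtain
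$$\sum_{j,l\ne i}\int_\C\delta_j^k(u)\delta_l^k(u)G_{jl}^k(u)\,du\to0,\qquad
G_{jl}^k(u)=\int_\C q_j^k(u,y)\bar q_i^k(y)\big\langle\lambda_j^k-\lambda_i^k,\Pi_0\lambda_l^*\big\rangle(y)\,dy .$$
The scalar product in the last integral tends to $\ind\{j=l\}\ind_E$ in $L^1(dy)$, and $c\le q_j^k\le M$. So, uniformly in $u$, the matrix $G^k(u)$ is within $o(1)$ of a diagonal matrix with entries at least $c^2|E|$. Hence $\|\delta_j^k\|\to0$ for $j\ne i$. As $t_{\delta^k}=\Pi t_{\delta^k}\to0$, we get $\|\delta^k\|\to0$, a contradiction.

ii) Consider any sequences $\theta^k\to\theta^0$, $N_k\to\infty$ and $p^k\in S^m$ such that $\|p^k\|\le B$, $\bar f_{p^k}\ge1/B$ and $\|\sP\Psi(p^k)\|\to0$. By \eqref{weak} and Proposition \ref{ident}, a subsequence converges weakly to some $\e_i$. Put $\delta^k=p^k-\e_i$. Then $\overline{\delta_l^kq_l^k}\to0$ in $L^2$, so \eqref{R} gives $\|R(\delta^k,\delta^k)\|=o(\|\delta^k\|)$. By i),
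$$c\|\delta^k\|\le\|\sP\Psi(p^k)\|+o(\|\delta^k\|).$$
Thus the asserted inequality, with $C=2/c$, holds eventually along the subsequence. If no $\eta_B$ existed, there would be such sequences along which it always fails. \cqd

\pf{Lemma \ref{emp}}
Consider the random elements
$$\Pi_{5s}(\cdot,Y_k)\,\Pi_{5s}(\cdot,Y_{k+1})\,\chi(Y_k^-)\otimes\chi(Y_{k+1}^+)\in L^2(\C^2;H\otimes H).$$
Their norm is at most $CN$. By Lemma \ref{conc} i) and Markov's inequality, their centred average $\bar\psi$ has norm at most $\tau'$, outside an event of probability $C/\log n$. Let $\kappa:\C^2\to H$ be in the range of $\Pi$. The function $w(u)\otimes\kappa(u,y)$ is piecewise polynomial of degree at most $5s$ in each of $u$ and $y$, and its norm is at most $\|\kappa\|$. By \eqref{key}, $\langle\epsilon_w^g,\kappa\rangle=\langle\bar\psi,w\otimes\kappa\rangle$. So $\|\epsilon_w^g\|\le\tau'$ for all $w$ at once. The same argument applies to $\epsilon_w^f$ and $\epsilon_w^t$.

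Now expand $[\Pi f_w+\epsilon_w^f,\Pi g_{w'}+\epsilon_{w'}^g]$. The two cross terms are $O(\tau')$, because $\Pi f_w$ and $\Pi g_{w'}$ are bounded. Applying \eqref{inv} to the barred factors gives $\|[\epsilon_w^f,\epsilon_{w'}^g]\|\le C\sqrt N\tau^2$.

For the leading term we use the identity
\begin{equation}\label{trick}
\Pi_0(v\,\Pi v')=\Pi_0(v\,v')\qquad(v\in S,\ v'\in L^2).
\end{equation}
It holds because the restriction of $v$ to a cell belongs to $S$. Write $\Pi_y$ for $\Pi$ acting in $y$ only. Projection in $u$ commutes with multiplication by a function of $y$ and does not change barred functions. Hence \eqref{trick} gives
$$\sP[\Pi f_w,\Pi g_{w'}]=\sP[\Pi_yf_w,\Pi_yg_{w'}]=\sP[\Pi_yf_w,g_{w'}].$$
By R1, $\|\Pi_yf_w-f_w\|_\infty\le CN^{-3}$. The last expression is therefore $\sP R(p^w,p^{w'})+O(N^{-3})$. This proves \eqref{exp}, since $\omega\le\tau'$. \cqd

\pf{Lemma \ref{pilot}}
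Constants written $C_B$ may depend on $B$, and the others do not.

\noindent\textbf{Step 1}: the update contracts. Let $w,w'\in\mathcal W_B$ have profiles $\e_i+\Delta$ and $\e_i+\Delta'$. The expression minimized in \eqref{GN} is the norm of
$$\big(\sP\{[\hat f_w,\hat g_{w'}]+[\hat f_{w'},\hat g_w]-[\hat f_w,\hat g_w]\},\ \hat t_{w'}-1\big).$$
By Lemma \ref{emp} and bilinearity, this vector is within $C_B\tau'$ of
$$\sP J_i\Delta'+\big(\sP\{R(\Delta,\Delta')+R(\Delta',\Delta)-R(\Delta,\Delta)\},\ 0\big).$$
When $B$ exceeds a constant, $\Pi_sw_i^*$ belongs to $\mathcal W_B$, and by \eqref{wstar} its profile is $\e_i+O(N^{-3})$. So the minimum is at most $C\|\Delta\|^2+C_B\tau'$. For the minimizer $w'$, Lemma \ref{well} i) and \eqref{approx} yield
$$c\|\Delta'\|\le C\|\Delta\|(\|\Delta\|+\|\Delta'\|)+C_B\tau' .$$
Hence there is $\epsilon_0>0$, independent of $B$, such that $\|\Delta\|\le\epsilon_0$ implies $\|\Delta'\|\le\|\Delta\|/2+C_B\tau'$. For fixed $B$ and large $n$, a run that starts with $\|\Delta\|\le\epsilon_0$ therefore ends with $\|\Delta\|\le C_B\tau'$, because $2^{-\log n}\le\tau'$.

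\noindent\textbf{Step 2}: the search stops at a bounded $B$. For each $i$, choose $w^{(l_i)}$ close to the weight \eqref{wstar} of $\theta^0$. By Lemma \ref{cont}, the profile of $\Pi_0w^{(l_i)}$ is within $\epsilon_0$ of $\e_i$, for small $\eta$ and large $n$. For $w\in\mathcal W_B$, Lemma \ref{emp}, \eqref{inv} and R1 give
\begin{equation}\label{test}
\|\hat\Psi(w)-\sP\Psi(p^w)\|+\|\hat f_w-\Pi f_w\|\le C_B\tau',\qquad\Big\|\int_\C\hat f_w(u,\cdot)du-\bar f_w\Big\|_\infty\le C_B\sqrt N\tau' .
\end{equation}
Also $\|\bar f_w-\bar q_i\|_\infty\le C\|p^w-\e_i\|$ and $\bar q_i\ge c$. By I2 and Lemma \ref{cont}, $\|\Pi(q_i-q_j)\|\ge c$ for $i\ne j$. Since $\tau'=o(\tau)$, there is a constant $B_0$ such that at $B=B_0$ the $m$ runs started from the $\Pi_0w^{(l_i)}$ are accepted and separated. So the search stops at some $B\le B_0$.

\noindent\textbf{Step 3}: any accepted outputs are correct. As $B\le B_0$, we have $\|\tilde w_j\|_\infty\le C$. By the acceptance rule, \eqref{test} and \eqref{approx}, the function $p=\Pi p^{\tilde w_j}$ satisfies $\|p\|\le C$, $\bar f_p\ge1/(2B_0)$ and $\|\sP\Psi(p)\|\le2\tau$. After reducing $\eta$, Lemma \ref{well} ii) shows that $p^{\tilde w_j}$ is within $C\tau$ of a coordinate vector. Two outputs close to the same vector would have $\|\hat f_{\tilde w_j}-\hat f_{\tilde w_l}\|\le C\tau<1/B_0$. So the $m$ vectors are distinct, and this defines the relabelling. \cqd

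\pf{Lemma \ref{step}}
We work on $\Omega'$, with empirical quantities computed on $I_2$. Put $\Delta^j=p^{\tilde w_j}-\e_j$. Let $J$ be the restriction of $\sP J_i$ to $S^m$, and let $\hat J\delta=D\hat\Psi(\tilde w_i)(\delta\tilde w)$. For $\delta\in S^m$, the weight $\delta\tilde w$ lies in $S_{3s}(H)$ and has profile $\delta+\sum_j\delta_j\Delta^j$. By \eqref{inv} and Lemma \ref{pilot},
\begin{equation}\label{prod}
\|\delta\tilde w\|_\infty\le C\sqrt N\|\delta\|,\qquad\|p^{\delta\tilde w}-\delta\|\le C\sqrt N\tau\|\delta\| .
\end{equation}
With Lemma \ref{emp}, this gives $\|\hat J-J\|\le C\sqrt N\tau$ in operator norm. The operator $J$ is bounded above and, by Lemma \ref{well}, below. So the left inverses $J^\dagger=(J^*J)^{-1}J^*$ and $\hat J^\dagger$ are bounded and differ by at most $C\sqrt N\tau$.

By \eqref{exp}, \eqref{approx} and the bound $\|R(\Delta^i,\Delta^i)\|\le C\tau^2$,
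$$\hat\Psi(\tilde w_i)=J\Pi\Delta^i+\xi+O(\omega),\qquad
\xi=\big(\sP[\epsilon^f_{\tilde w_i},\Pi g_{\tilde w_i}]+\sP[\Pi f_{\tilde w_i},\epsilon^g_{\tilde w_i}],\ \epsilon^t_{\tilde w_i}\big),$$
and $\|\xi\|\le C\tau$. Hence $\hat\delta^i=\hat J^\dagger\hat\Psi(\tilde w_i)=\Pi\Delta^i+J^\dagger\xi+O(\omega)$, and $\|\hat\delta^i\|\le C\tau$. By \eqref{prod}, $\|\hat w_i\|_\infty\le C$ and
\begin{equation}\label{lin}
\hat\Delta^i=\Delta^i-\hat\delta^i+O(\omega)=-J^\dagger\xi+O(\omega)\quad\text{in }L^2 .
\end{equation}
In particular $\|\hat\Delta^i\|\le C\tau$. By \eqref{approx},
\begin{equation}\label{four}
\|\hat\Delta^i-\Pi_{4s}\hat\Delta^i\|_\infty\le CN^{-3},
\end{equation}
and \eqref{inv} then gives the bound on $\|\hat\Delta^i\|_\infty$.

Now condition on a value of block 1 in $\Omega^1$. The vector $\xi$ is the image of the three errors under a linear map of norm at most $C$, and this map is now fixed. So there are piecewise polynomials $\kappa_1,\kappa_2,\kappa_3$ in the range of $\Pi$, of norm at most $C\|v\|$, such that $\langle J^\dagger\xi,v\rangle$ is the centred average over $I_2$ of
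$$W_k(\tilde w_i)\big\{\kappa_1(Y_k,Y_{k+1})+\langle\kappa_2(Y_k,Y_{k+1}),\chi(Y_{k+1}^+)\rangle+\kappa_3(Y_k)\big\}.$$
By \eqref{inv}, used in each variable, these terms are bounded by $CN\|v\|$. Under $\PP'$, Lemma \ref{conc} ii) applies with $\sigma=C\|v\|$ and $b=CN\|v\|$. If $x\le n/N^2$, then $bx/n\le C\|v\|\sqrt{x/n}$. Since $\omega\le n^{-1/2}$, \eqref{lin} gives
\begin{equation}\label{sub}
\PP'\big(\Omega'\cap\{|\langle\hat\Delta^i,v\rangle|>C\|v\|\sqrt{x/n}\}\big)\le2e^{-x}.
\end{equation}
If $x>n/N^2$, then $\sqrt{x/n}>1/N\ge\tau$ and the event in \eqref{sub} is empty.

Finally, by \eqref{four}, $|\langle\hat\Delta^i,v-\Pi_{4s}v\rangle|\le CN^{-3}\|v\|_1$. Applying \eqref{sub} to $\Pi_{4s}v$ and using \eqref{inv} gives the bound with $\sqrt N\|v\|_1$. \cqd

\pf{Theorem \ref{main}}
Work first under $\PP'$, and condition on values of blocks 1 and 2 in $\Omega'$. By \eqref{key}, the mean of $\hat Q_i\phi$ is $Q_i\phi+\langle\hat\Delta^i,v\rangle$, where $v_j(u)=\int\phi(u,y)q_j(u,y)dy$. We have $\|v\|\le\sqrt m\,\sigma$. Since $|\hat W_{i,k}|\le C\ind\{Y_k\in\C\}$ and the conditional density of $Y_k$ is bounded, Lemma \ref{conc} ii) applies to $\hat W_{i,k}\phi(Y_k,Y_{k+1})$ with parameters $C\sigma$ and $Cb$. Together with Lemma \ref{step}, this proves the inequality under $\PP'$, with $\Omega'$ in place of $\Omega_n$ and the bound $4e^{-x}$.

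Let $\Omega^*$ be the event that the density of the three blocks under $\PP$ is at most twice their density under $\PP'$. Its complement has $\PP$-probability at most twice the total variation distance, hence at most $C\zeta^{\sqrt n}$. Moreover $\PP(\Omega^*\cap\cdot)\le2\PP'(\cdot)$. The theorem follows with $\Omega_n=\Omega'\cap\Omega^*$. \cqd

\pf{Theorem \ref{class}}
\noindent\textbf{Step 1}: counting. Let $\varepsilon>\varepsilon_\nu(\F)$. Consider $k\ge2$ elements of $\F$ with mutual distances larger than $2\varepsilon$, lying in a ball of radius $t$. In the benchmark experiment they can be told apart with probability at least $1/2$. The Kullback--Leibler divergence of each from the centre of the ball is at most $\nu t^2/2$. Fano's inequality gives $\frac12\log k\le\nu t^2/2+\log2$, that is,
\begin{equation}\label{fano}
k\le4e^{\nu t^2}.
\end{equation}
In particular $\mathcal N$ is finite. Let $c_0\in(0,1)$, to be chosen below, and put $\varepsilon'=\varepsilon_{\lceil c_0n\rceil}(\F)+n^{-1/2}$. Among the points of $\mathcal N$ within $t$ of $r_i$, take a maximal subset with mutual distances larger than $2\varepsilon'$. Apply \eqref{fano} to this subset with $\nu=\lceil c_0n\rceil$. Apply it again, with $\nu=n$, to the points of $\mathcal N$ within $2\varepsilon'$ of each of its elements. We obtain
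\begin{equation}\label{count}
\#\{v\in\mathcal N:\|v-r_i\|\le t\}\le16\exp(2c_0nt^2+4n\varepsilon'^2).
\end{equation}

\noindent\textbf{Step 2}: comparison. Let $v^*$ be a point of $\mathcal N$ closest to $r_i$. By maximality of $\mathcal N$, $\|v^*-r_i\|\le\inf_{v\in\F}\|v-r_i\|+2\varepsilon'$. Put $\phi_v(u,y)=|y-v(u)|^2-|y-v^*(u)|^2$. Then
$$Q_i\phi_v=\|v-r_i\|^2-\|v^*-r_i\|^2,\qquad|\phi_v(u,y)|\le2|v(u)-v^*(u)|(|y|+M').$$
By E1 and M1, Theorem \ref{main} applies to $\phi_v$ with $b=C$ and $\sigma=C\|v-v^*\|$.

Let $t\ge2\|v^*-r_i\|+C\varepsilon'$, and let $v\in\mathcal N$ satisfy $t<\|v-r_i\|\le2t$. Then $Q_i\phi_v\ge3t^2/4$ and $\sigma\le Ct$. Also $t\le C$, because the functions are bounded. Theorem \ref{main} at the level $c_1nt^2$, with $c_1$ a small constant, gives
$$\PP(\Omega_n\cap\{\hat Q_i\phi_v\le0\})\le8e^{-c_1nt^2}.$$
The minimizer $v=\hat r_i^\F$ satisfies $\hat Q_i\phi_v\le0$. Choose $c_0=c_1/32$ and require $t\ge4\varepsilon'/\sqrt{c_1}$. By \eqref{count} at radius $2t$,
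$$\PP\big(\Omega_n\cap\{t<\|\hat r_i^\F-r_i\|\le2t\}\big)\le128\,e^{-c_1nt^2/2}.$$
We conclude by summing over $t=2^lt_0$, $l\ge0$, with $t_0=C(\inf_{v\in\F}\|v-r_i\|+\varepsilon'+\sqrt{x/n})$. \cqd

\pf{Theorem \ref{matrix}}
We may work under $\PP'$ and on $\Omega'$. All the $O_\PP$ bounds below are uniform in $\theta$. Consider the errors
$$\hat\gamma_j-\Pi\gamma_j,\qquad\hat\nu_i-\Pi\bar q_i,\qquad\hat T_i-\Pi(\bar q_i\lambda_i).$$
By \eqref{key}, their conditional means given blocks 1 and 2 are images of $\hat\Delta^j$ or $\hat\Delta^i$ under deterministic operators of norm at most $C$. By Lemma \ref{conc} i), their centred parts have mean square norm $O(N/n)$, and variance $O(1/n)$ in each unit direction. By Lemma \ref{step}, the errors are therefore $O_\PP(\tau)$ in norm, and $O_\PP(n^{-1/2})$ in each deterministic unit direction.

For $a\in\R^m$ put $Ga=\Pi_0(\bar q_i\sum_ja_j\gamma_j)$ and $\hat Ga=\Pi_0(\hat\nu_i\sum_ja_j\hat\gamma_j)$. Since $(\gamma_j)=A^{-1}(\lambda_j)$, Lemmas \ref{cont} and \ref{rank} give $\|Ga\|\ge c|a|$. By \eqref{trick} and R1,
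$$\Pi_0(\Pi\bar q_i\;\Pi\gamma_j)=\Pi_0(\bar q_i\gamma_j)+O(N^{-3}).$$
By \eqref{inv}, the product of two errors is $O_\PP(\sqrt N\tau^2)$. Hence $\|\hat G-G\|=O_\PP(\tau)$. Moreover $\lambda_i=\sum_ja_{ij}\gamma_j$, so the $i$-th row $a_i$ of $A$ satisfies
$$\Pi_0\hat T_i-\hat Ga_i=\xi+O_\PP(\omega),$$
where $\xi$ is the image of the errors under a deterministic linear map of norm at most $C$. It follows that
$$\hat a_i-a_i=\hat G^\dagger(\Pi_0\hat T_i-\hat Ga_i)=G^\dagger\xi+O_\PP(\omega).$$
Each of the $m$ coordinates of $G^\dagger\xi$ is a deterministic bounded linear functional of the errors, hence $O_\PP(n^{-1/2})$. \cqd

\pf{Theorem \ref{kernel}}
i) We work under $\PP'$ and condition on values of blocks 1 and 2 in $\Omega'$. The bounds in Steps 1 and 2 are uniform over these values. Put
$$U_k=h^{-d/2}\hat W_{i,k}K_k,\qquad\psi_k=U_k\big(Y_{k+1}-r_{i,h}(y)\big),\qquad s_n^2=\E\psi_k^2,$$
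and let $\E_k$ denote expectation given $(Z_l)_{l\le k}$. Since the conditional density of $Y_k$ is bounded,
\begin{equation}\label{mom}
\E_{k-1}\big(|\psi_k|^j+|U_k|^j\big)\le Ch^{d(1-j/2)},\qquad j=1,2,4 .
\end{equation}

\noindent\textbf{Step 1}: normalization. By \eqref{key} and $\|\hat\Delta^i\|_\infty\to0$, we have $h^{-d/2}\E U_k\to1$. Since $\PP(K_k\ne0)\le Ch^d$, the Cauchy--Schwarz inequality gives $\E U_k^2\ge c$. The noise variances are bounded below by Lemma \ref{stab}, so $c\le s_n^2\le C$. By Lemma \ref{conc} i), \eqref{mom} and $nh^d\to\infty$,
\begin{equation}\label{lln}
\frac{h^{-d/2}}{n_1}\sum U_k=1+o_\PP(1),\qquad\frac1{n_1}\sum\psi_k^2=s_n^2+o_\PP(1),\qquad\frac1{n_1}\sum U_k^2=O_\PP(1).
\end{equation}

\noindent\textbf{Step 2}: martingale approximation. Write
$$\psi_k=D'_{k+1}+D''_k+\E_{k-1}\psi_k,\qquad D'_{k+1}=\psi_k-\E_k\psi_k,\qquad D''_k=\E_k\psi_k-\E_{k-1}\psi_k .$$
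Each term depends on a bounded window of $Z$. The last one is $O(h^{d/2})$, so by Lemma \ref{conc} i) its centred sum is $o_\PP(\sqrt n)$. The variables $D_k=D'_k+D''_k$ are stationary martingale differences, and
$$|D'_k|\le Ch^{-d/2}\ind\{K_{k-1}\ne0\}(1+|Y_k|),\qquad|D''_k|\le C\big(h^{-d/2}\ind\{K_k\ne0\}+h^{d/2}\big).$$
Hence $\E|D'_kD''_k|=O(h^d)$. Since $\E D_k'^2+\E D_k''^2=s_n^2-\E(\E_{k-1}\psi_k)^2$, we get $\E D_k^2=s_n^2+O(h^d)$.

By \eqref{mom}, $\E_{k-2}D_k^4\le Ch^{-d}$. This gives Lyapunov's condition and, by Lemma \ref{conc} i), $n_1^{-1}\sum D_k^2=s_n^2+o_\PP(1)$. A martingale difference array that satisfies Lyapunov's condition, and whose sum of squares tends to $1$ in probability, has an asymptotically standard normal sum \cite[Theorem 3.2]{HH}. Therefore
$$\frac1{s_n\sqrt{n_1}}\sum(\psi_k-\E\psi_k)\to\mathcal N(0,1).$$

\noindent\textbf{Step 3}: the mean. Let $v_j(u)=h^{-d/2}K((y-u)/h)(r_j(u)-r_{i,h}(y))$. Then $\int v_i=0$, so \eqref{key} gives $\E\psi_k=\langle\hat\Delta^i,v\rangle$. We now remove the conditioning. Since $\|v\|_1\le Ch^{d/2}$, Lemma \ref{step} shows that $\sqrt n\,\langle\hat\Delta^i,v\rangle=O_\PP(\sqrt{Nh^d})=o_\PP(1)$.

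Finally, $\hat r_{i,h}(y)-r_{i,h}(y)=\sum\psi_k/\sum U_k$. By \eqref{lln}, $\sqrt{n_1h^d}(\hat r_{i,h}(y)-r_{i,h}(y))/s_n$ is asymptotically standard normal. In particular $\hat r_{i,h}(y)-r_{i,h}(y)=o_\PP(1)$, and \eqref{lln} then gives $n_1h^d\hat s^2=s_n^2+o_\PP(1)$. This proves i).

ii) Apply Theorem \ref{main} to $\phi(u,y')=h^{-d}K((y-u)/h)y'$, with $\sigma=Ch^{-d/2}$, $b=Ch^{-d}$ and $x=2\log n$. There are $O(\log n)$ bandwidths. So, with the stated probability, $|\tilde r_{i,h}(y)-r_{i,h}(y)|\le\ell(h)$ for all $h\in\mathcal H$. Let $h$ be as in the statement. For $h'\le h$ in $\mathcal H$ we have $|\tilde r_{i,h'}(y)-r_i(y)|\le2\ell(h')$. Hence $h$ passes the test and $\hat h\ge h$. The definition of $\hat h$ then gives $|\tilde r_{i,\hat h}(y)-r_i(y)|\le4\ell(h)+2\ell(h)$. \cqd

\pf{Theorem \ref{lower}}
We may take $\eta<1$ so small that Lemma \ref{stab} holds; its proof uses neither I1 nor I2. Fix an integer $T$, an integer $l$ with $(l+1)\alpha>1$, and a unit vector $z\in\R^d$. Put $\kappa=\eta/3$ and $\epsilon=2n^{-\alpha}$.

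\noindent\textbf{Step 1}: matching moments. Let $\mathsf K$ be the reproducing kernel of the polynomials of degree at most $l$ in $L^2[-1,1]$. For $t=1,\dots,T$, define on $[-\Lambda,\Lambda]$
$$G_t(x)=\frac1{2\Lambda}+\frac{\mu_1}{\kappa\mu_2\Lambda}\big\{\mathsf K(0,x/\Lambda)-\mathsf K(t/\Lambda,x/\Lambda)\big\}.$$
The term in braces is $O(T/\Lambda)$ and has integral zero. So, for a large fixed $\Lambda$, each $G_t$ is a probability density. By the reproducing property, the moments of orders $0,\dots,l$ of the measure $\nu_t=\mu_1\delta_t+\kappa\mu_2G_t(x)dx$ do not depend on $t$.

\noindent\textbf{Step 2}: the priors. Under the $t$-th prior, $r_1=r_1^0+\epsilon tz$ on $\C$. Divide $\C$ into $n^{3d}$ equal cubes. Independently on each cube, set $r_2=r_2^0$ with probability $1-\kappa$, and otherwise set $r_2=r_1^0+\epsilon xz$ with $x$ drawn from $G_t$. Everything else is as in $\theta^0$. By the law of large numbers, the prior probability of $\Theta'_\eta$ tends to $1$.

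\noindent\textbf{Step 3}: the $T$ mixtures are close. By Lemma \ref{stab}, starting the chain at time $-n$ from a fixed state changes the mixture law of $Y_{0:n}$ by $o(1)$ in total variation. Compare this process with the one in which the random choice defining $r_2$ is made afresh at every step. The two can be coupled until some cube is visited twice. This happens with probability $O(n^2/n^{3d})=o(1)$.

The regimes are independent, so in the second process $Y$ is a Markov chain. Its transition density depends on $t$ only for $u\in\C$, through the term
$$\int\Phi\big(y-r_1^0(u)-\epsilon xz\big)\,\nu_t(dx).$$
The derivatives of the Gaussian density are integrable. By Taylor's formula and Step 1, these terms differ by $O(\epsilon^{l+1})$ in $L^1(dy)$, uniformly in $u$. Over $2n$ steps the laws differ by $O(n\epsilon^{l+1})=o(1)$.

\noindent\textbf{Step 4}: conclusion. The $T$ values of $r_1$ are at least $2n^{-\alpha}$ apart. So, for any data, the inequality $\min_j\|\hat r_j-r_1\|<n^{-\alpha}$ holds for at most $m$ of them. By Steps 2 and 3, its probability is at most $m/T+o(1)$ for some $\theta\in\Theta'_\eta$, uniformly over estimators. Since $T$ is arbitrary, the theorem follows. \cqd

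\end{document}
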